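# An Elementary Proof of the Adjusted BIC Score for Naive Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Rusakov–Geiger formulas for the large sample marginal likelihood of a naive Bayesian model with a binary hidden class and binary features. The proof covers regular statistics, both types of singular statistics, and the degenerate models, under the original assumptions and with the original $O(1)$ error. Earlier proofs rest on the resolution of singularities. This one uses three moment identities and the theorems of Taylor and Fubini.

## 1 INTRODUCTION

A Bayesian who must choose among several models for data $D$ compares their marginal likelihoods. For $N$ discrete observations with relative frequencies $Y=(Y_x)$, the marginal likelihood is

$$\mathbb I[N,Y]=\int_\Omega e^{N\sum_x Y_x\ln\theta_x(\omega)}\mu(\omega)\,d\omega, \tag{1}$$

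where $\theta_x(\omega)$ is the probability of outcome $x$ under the parameters $\omega$, and $\mu$ is the prior density. In a regular model with $d$ parameters, $\ln\mathbb I$ equals the maximized log-likelihood minus $\frac d2\ln N$, up to a bounded error. This is the standard BIC score (Schwarz, 1978; Haughton, 1988).

Rusakov and Geiger (2002, 2005) showed that a single binary hidden variable can invalidate this score, and they found the correct formulas for binary naive Bayesian models. Their proof applies the method of Watanabe (2001), which reads the asymptotics from the poles of a zeta function and depends on the resolution of singularities (Hironaka, 1964). In the hardest case they divide the maximum likelihood points into five classes, each needing its own local analysis, and must also account for boundary points.

Later work made such computations systematic. Lin (2017) expressed them through real log canonical thresholds of ideals. Zwiernik (2011) extended the formulas to binary latent trees, using Newton diagrams in the singular case. Drton, Lin, Weihs and Zwiernik (2017) gave a polyhedral rule for monomial parameterizations. These tools shorten the computation, but their justification still passes through the resolution of singularities. Bhattacharya, Pati and Plummer (2020) obtained elementary bounds for integrals whose exponent has already been reduced to a single monomial.

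This paper proves the theorem of Rusakov and Geiger from first principles, by estimating the volume of the parameters that fit $Y$ to within $\epsilon$. The estimates hold on the whole parameter domain at once, so the maximum likelihood set need not be classified, and its crossings and boundary points need no separate treatment. In particular, the five local analyses are replaced by the product of three inequalities. The theorem and several ingredients are known, and we credit the latter where they appear. The contribution is the direct argument, which invokes none of the cited results.

Section 2 reduces the integral to a volume. Section 3 estimates the volume that governs the most singular case. Section 4 describes the models, and Section 5 states the theorem, whose proof is completed in the Appendix. Section 6 lists questions that we do not address.

## 2 ASYMPTOTIC APPROXIMATIONS

We write $g\lesssim h$, or $g=O(h)$, if $|g|\le Ch$ for all sufficiently small $\epsilon>0$. We write $g\asymp h$ if $g\lesssim h\lesssim g$. Constants may depend on the model, on $Y$ and on $\mu$, but not on $\epsilon$, $N$ or $\omega$.

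Let $\Omega$ be an open unit cube. Let $Y$ and $\theta(\omega)$, $\omega\in\Omega$, be strictly positive distributions on a finite set, with $\theta$ continuous. Using the Euclidean norm, define

$$B_\epsilon=\{\omega\in\Omega:\|\theta(\omega)-Y\|<\epsilon\},\qquad V(\epsilon)=\operatorname{vol}B_\epsilon .$$

The relation between such volumes and Laplace integrals is standard (e.g., Watanabe, 2009, Chapter 7). We need only its easy direction.

**Lemma 1 (Volume Approximation)** *Suppose that $\mu$ lies between two positive constants and that $V(\epsilon)\asymp\epsilon^d\ln^k(1/\epsilon)$ for some $d,k\ge0$. Then, as $N\to\infty$,*

$$\ln\mathbb I[N,Y]=N\sum_xY_x\ln Y_x-\frac d2\ln N+k\ln\ln N+O(1). \tag{2}$$

**Proof.** Let $K=\sum_xY_x\ln(Y_x/\theta_x)$ and $y=\min_xY_x$. Expand each term of $K$ about $\theta_x=Y_x$. The linear terms sum to zero, so

$$K=\sum_x\frac{Y_x}{2\xi_x^2}(\theta_x-Y_x)^2$$

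with $\xi_x$ between $\theta_x$ and $Y_x$. Hence $K\ge\frac y2\|\theta-Y\|^2$ everywhere, and $K\le\frac2y\|\theta-Y\|^2$ when $\|\theta-Y\|\le y/2$.

Put $\epsilon=N^{-1/2}$. For a lower bound, integrate over $B_\epsilon$ only. For an upper bound, split $\Omega$ into the shells $B_{j\epsilon}\setminus B_{(j-1)\epsilon}$. For large $N$ this gives

$$e^{-2/y}\,V(\epsilon)\le\int_\Omega e^{-NK}d\omega\le\sum_{j\ge1}e^{-y(j-1)^2/2}\,V(j\epsilon).$$

We have $V(j\epsilon)\lesssim(j\epsilon)^d\ln^k(1/\epsilon)$ uniformly in $j$. This follows from the hypothesis when $j\epsilon$ is below a fixed threshold, and from $V\le1$ otherwise. Since $\sum_jj^de^{-y(j-1)^2/2}$ converges, the integral is $\asymp\epsilon^d\ln^k(1/\epsilon)$. Inserting $\mu$ changes it by a bounded factor, and taking logarithms gives Eq. 2. ∎

## 3 APPLICATION OF THE VOLUME METHOD

The covariances of a naive Bayesian model will turn out to have the form $t(1-t)u_iu_j$. The next lemma measures the set on which all of them are small.

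**Lemma 2** *Let $W_n(\epsilon)$ be the volume of the set of $(t,u)\in(0,1)\times(-1,1)^n$ satisfying*

$$t(1-t)|u_iu_j|\le\epsilon\quad\text{for all }i<j. \tag{3}$$

*Then $W_n(\epsilon)\lesssim\epsilon$ for $n\ge3$, and $W_2(\epsilon)\asymp\epsilon\ln^2(1/\epsilon)$.*

**Proof.** Since $\frac12\min(t,1-t)\le t(1-t)\le t$, the set $\{t\in(0,1):t(1-t)\le r\}$ has length between $\min(1,r)$ and $4\min(1,r)$.

Let $n\ge3$. Multiplying Eq. 3 for the pairs $12$, $13$, $23$ and taking the cube root gives, for almost every $u$,

$$t(1-t)\le\epsilon\,|u_1u_2u_3|^{-2/3}.$$

Integrating first in $t$, we obtain

$$W_n(\epsilon)\le4\epsilon\int_{(-1,1)^n}|u_1u_2u_3|^{-2/3}du,$$

and the integral is finite because $2/3<1$.

For $n=2$, integrating first in $t$ and writing $L=\ln(1/\epsilon)$ gives

$$W_2(\epsilon)\asymp\int_0^1\!\!\int_0^1\min\Big(1,\frac{\epsilon}{u_1u_2}\Big)du_2\,du_1=\epsilon+\int_\epsilon^1\frac\epsilon{u_1}\Big(1+\ln\frac{u_1}\epsilon\Big)du_1=\epsilon\Big(1+L+\frac{L^2}2\Big).\quad∎$$

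Taking a geometric mean of monomials is the elementary counterpart of choosing a point in their Newton polyhedron, as in Zwiernik (2011) and Drton et al. (2017). The last integral is the familiar distribution function of a product of three uniform variables (cf. Bhattacharya et al., 2020).

## 4 NAIVE BAYESIAN MODELS

The model has a hidden class $H\in\{0,1\}$ and binary features $X_1,\dots,X_n$ that are independent given $H$. Its parameters are

$$t=P(H=1),\qquad a_i=P(X_i=1\mid H=1),\qquad b_i=P(X_i=1\mid H=0).$$

Thus $\omega=(a,b,t)$, $\Omega=(0,1)^{2n+1}$, and for $x\in\{0,1\}^n$,

$$\theta_x(\omega)=t\prod_{i=1}^na_i^{x_i}(1-a_i)^{1-x_i}+(1-t)\prod_{i=1}^nb_i^{x_i}(1-b_i)^{1-x_i}. \tag{4}$$

Following Geiger, Heckerman, King and Meek (2001), we distinguish three sets of distributions, $S'\subset S\subset\Upsilon_0$:

- $\Upsilon_0$ consists of all distributions of the form of Eq. 4.
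- $S$ consists of those having a representation in which $a_i\ne b_i$ for at most two indices.
- $S'$ consists of those under which the features are mutually independent.

We allow representations in the closed cube $\bar\Omega$. Requiring them to lie in $\Omega$ would only remove some regular points from the theorem below, since the Appendix represents every positive $Y\in S$ by a point of $\Omega$.

## 5 MAIN RESULT

**Theorem 3 (Rusakov & Geiger, 2002)** *Define $\mathbb I[N,Y]$ by Eqs. 1 and 4, and let $f_Y=\max_{\omega\in\bar\Omega}\sum_xY_x\ln\theta_x(\omega)$. Assume:*

**A1** *The density $\mu$ lies between two positive constants on $\Omega$.*

**A2** *Every $Y_x$ is positive.*

**A3** *The statistics $Y$ are the same for all sufficiently large $N$.*

*Then, as $N\to\infty$,*

$$\ln\mathbb I[N,Y]=Nf_Y-\frac d2\ln N+k\ln\ln N+O(1), \tag{5}$$

*where $d$ and $k$ are as follows.*

| Case | Features | Statistics | $d$ | $k$ |
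|---|---|---|---|---|
| Regular point | $n\ge3$ | $Y\in\Upsilon_0\setminus S$ | $2n+1$ | $0$ |
| Type 1 singularity | $n\ge3$ | $Y\in S\setminus S'$ | $2n-1$ | $0$ |
| Type 2 singularity | $n\ge3$ | $Y\in S'$ | $n+1$ | $0$ |
| Degenerate model | $n=2$ | $Y\notin S'$ | $3$ | $0$ |
| Degenerate model | $n=2$ | $Y\in S'$ | $3$ | $2$ |
| Degenerate model | $n=1$ | any $Y$ | $1$ | $0$ |

In our proof, $d$ counts the coordinates that the data confine to a range of order $\epsilon$. The means of the features always confine $n$ coordinates. If two features are correlated, the covariances confine $n-1$ more. If three features are pairwise correlated, one further covariance and one third moment confine the last two.

When the features are independent, the data can be fitted by making one class almost empty, which costs just one coordinate beyond the means. This mechanism is familiar from overfitted mixtures (Rousseau & Mengersen, 2011). Lemma 2 shows that for $n\ge3$ all other ways of fitting the data increase the volume by at most a constant factor. For $n=2$ they increase it by a factor of order $\ln^2(1/\epsilon)$, which produces the term $2\ln\ln N$.

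## 6 FUTURE WORK

Theorem 3 concerns two hidden states and a fixed $Y$ inside the model. It is natural to ask whether direct volume estimates can also provide:

1. Bounds that are uniform in $Y$. Our constants deteriorate as a nonzero covariance of $Y$ tends to zero.
2. Formulas for more hidden states, where the covariances are no longer single products.
3. Formulas for $Y\notin\Upsilon_0$, where $B_\epsilon$ is empty for small $\epsilon$ and Lemma 1 does not apply.

## APPENDIX: PROOF OF THEOREM 3

We show that in every case $Y\in\Upsilon_0$ and

$$V(\epsilon)\asymp\epsilon^d\ln^k(1/\epsilon). \tag{6}$$

The first fact gives $f_Y=\sum_xY_x\ln Y_x$, because $K\ge0$ with equality at $\theta=Y$. The theorem then follows from Lemma 1. Renumbering the features does not change $V$, so we do this freely.

### A USEFUL TRANSFORMATION

Put

$$m_i=ta_i+(1-t)b_i,\qquad u_i=a_i-b_i\in(-1,1).$$

Up to scaling, these are the coordinates of Geiger et al. (2001). The inverse map is

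$$a_i=m_i+(1-t)u_i,\qquad b_i=m_i-tu_i. \tag{7}$$

For fixed $t$, each map $(a_i,b_i)\mapsto(m_i,u_i)$ is linear with determinant $-1$. Volumes may therefore be computed in the coordinates $(m,u,t)$.

Clearly $m_i=EX_i$, and Eq. 7 says that $E[X_i-m_i\mid H]=(H-t)u_i$. By conditional independence, $E\prod_{i\in I}(X_i-m_i)=E(H-t)^{|I|}\prod_{i\in I}u_i$ for every set $I$ of features. In particular, the covariances ($i\ne j$) and the joint central moment of $X_1,X_2,X_3$ are

$$c_{ij}=t(1-t)u_iu_j,\qquad c_{123}=t(1-t)(1-2t)u_1u_2u_3. \tag{8}$$

A star will denote the corresponding moment of the distribution $Y$. Moments are polynomials in the cell probabilities, and hence Lipschitz functions of them. So, throughout $B_\epsilon$,

$$m_i=m_i^*+O(\epsilon),\qquad c_{ij}=c_{ij}^*+O(\epsilon),\qquad c_{123}=c_{123}^*+O(\epsilon). \tag{9}$$

We also recall that any two binary variables satisfy

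$$P(X_1=x_1,X_2=x_2)=\prod_{i=1}^2m_i^{x_i}(1-m_i)^{1-x_i}+(-1)^{x_1+x_2}c_{12}. \tag{10}$$

All upper bounds on $V$ will come from Eq. 9. The lower bounds with $k=0$ come from the following observation.

**Lemma 4** *Split the coordinates of $\omega=(a,b,t)$ into two groups $\omega'$ and $\omega''$, the second of size $d$. Suppose that for each $\omega'$ in a nonempty open subset of $(0,1)^{2n+1-d}$ there is an $\omega''\in[0,1]^d$ with $\theta(\omega',\omega'')=Y$. Then $V(\epsilon)\gtrsim\epsilon^d$. For $d=2n+1$ the hypothesis simply means that $Y\in\Upsilon_0$.*

**Proof.** The polynomial map $\theta$ is Lipschitz on $\bar\Omega$. Hence the slice of $B_\epsilon$ over each such $\omega'$ contains a $d$-dimensional open cube of side $c\epsilon$ with a corner at $\omega''$, where $c>0$ is a constant. Integrate over $\omega'$. ∎

### PROOF FOR TYPE 2 SINGULARITY

Let $n\ge3$ and $Y\in S'$. For every $a$, the choice $t=0$, $b=m^*$ gives $\theta=Y$. So $V(\epsilon)\gtrsim\epsilon^{n+1}$ by Lemma 4.

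Conversely, all $c_{ij}^*$ vanish. By Eqs. 8 and 9, there is a constant $C$ such that

$$V(\epsilon)\lesssim\epsilon^n\,W_n(C\epsilon). \tag{11}$$

Lemma 2 now gives $V(\epsilon)\lesssim\epsilon^{n+1}$.

### PROOF FOR TYPE 1 SINGULARITY

Let $n\ge3$ and $Y\in S\setminus S'$, or let $n=2$ and $Y\notin S'$. After renumbering,

$$Y_x=T(x_1,x_2)\prod_{i\ge3}(m_i^*)^{x_i}(1-m_i^*)^{1-x_i},$$

where $T$ is a positive $2\times2$ probability table. We order its rows as $x_1=1,0$. Since $Y\notin S'$, Eq. 10 shows that $c_{12}^*\ne0$.

For the lower bound, take any $(a_1,b_1)\in(0,1)^2$ close to $(1,0)$. The matrix

$$A=\begin{pmatrix}a_1&b_1\\1-a_1&1-b_1\end{pmatrix}$$

is close to the identity, so $Q=A^{-1}T$ is positive. The entries of $Q$ sum to one, because each column of $A$ does. Choose $t,a_2,b_2\in(0,1)$ so that $Q$ is the joint distribution of $(H,X_2)$, with rows $H=1,0$, and put $a_i=b_i=m_i^*$ for $i\ge3$. Then $(X_1,X_2)$ has distribution $AQ=T$, and $\theta=Y$. Thus $Y\in\Upsilon_0$, and Lemma 4 with $\omega'=(a_1,b_1)$ gives $V(\epsilon)\gtrsim\epsilon^{2n-1}$.

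The upper bound uses only $c_{12}^*\ne0$. For small $\epsilon$, throughout $B_\epsilon$,

$$|u_1|\ge t(1-t)|u_1|\ge|c_{12}|\ge|c_{12}^*|/2. \tag{12}$$

Fix $(t,u_1)$. By Eqs. 9 and 12, each of the $n-1$ coordinates

$$u_j=\frac{c_{1j}}{t(1-t)u_1},\qquad j\ge2,$$

lies in an interval of length $O(\epsilon)$, as does each of the $n$ means. Let $R_\epsilon\subset(0,1)\times(-1,1)$ be the open set of pairs $(t,u_1)$ that occur in $B_\epsilon$. By Fubini's theorem,

$$V(\epsilon)\lesssim\epsilon^{2n-1}\operatorname{area}(R_\epsilon). \tag{13}$$

The area is at most $2$, so $V(\epsilon)\lesssim\epsilon^{2n-1}$.

### PROOF FOR REGULAR POINTS

Let $n\ge3$ and $Y\in\Upsilon_0\setminus S$. Lemma 4 gives $V(\epsilon)\gtrsim\epsilon^{2n+1}$.

Any representation of $Y$ has $0<t<1$ and at least three nonzero $u_i$, since otherwise $Y\in S$. After renumbering, $c_{12}^*$, $c_{13}^*$ and $c_{23}^*$ are therefore nonzero, and Eqs. 12 and 13 apply. It remains to show that $\operatorname{area}(R_\epsilon)\lesssim\epsilon^2$.

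We use the classical moment solution of the two-class model (Lazarsfeld & Henry, 1968; Pearl & Tarsi, 1986). By Eq. 8,

$$\alpha:=\frac{c_{12}c_{13}}{c_{23}}=t(1-t)u_1^2,\qquad\beta:=\frac{c_{123}}{c_{23}}=(1-2t)u_1,$$

and hence

$$u_1^2=\beta^2+4\alpha,\qquad t=\tfrac12(1-\beta/u_1).$$

Since $c_{23}^*\neq0$, Eq. 9 shows that on $B_\epsilon$ both $\alpha$ and $\beta$ are within $O(\epsilon)$ of constants. By Eq. 12, $|u_1|$ is bounded away from zero. The first formula therefore confines $u_1$ to two intervals of length $O(\epsilon)$. Given $u_1$, the second confines $t$ to one such interval. Thus $\operatorname{area}(R_\epsilon)\lesssim\epsilon^2$, and Eq. 13 gives $V(\epsilon)\lesssim\epsilon^{2n+1}$.

### PROOF FOR DEGENERATE MODELS

The case $n=2$, $Y\notin S'$ was settled together with the type 1 singularity.

Let $n=1$. For every $a_1$, the choice $t=0$, $b_1=m_1^*$ gives $\theta=Y$. So $Y\in\Upsilon_0$, and $V(\epsilon)\gtrsim\epsilon$ by Lemma 4. The constraint on $m_1$ in Eq. 9 gives $V(\epsilon)\lesssim\epsilon$.

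Finally, let $n=2$ and $Y\in S'$. Eq. 11 holds as before, and Lemma 2 gives $V(\epsilon)\lesssim\epsilon^3\ln^2(1/\epsilon)$. For the lower bound, fix $\delta>0$ with $2\delta<\min_i\min(m_i^*,1-m_i^*)$, and let $\epsilon<\delta$. Consider the points $(m,u,t)$ such that $|m_i-m_i^*|<\epsilon$ for $i=1,2$ and $(t,u/\delta)$ belongs to the set in Lemma 2. They lie in $\Omega$ by Eq. 7. They satisfy $|c_{12}|\le\epsilon$, so by Eq. 10 they lie in $B_{C\epsilon}$ for a constant $C$. Hence

$$V(C\epsilon)\ge(2\epsilon)^2\delta^2\,W_2(\epsilon)\asymp\epsilon^3\ln^2(1/\epsilon).$$

Rescaling $\epsilon$ gives Eq. 6 in this last case, and Theorem 3 follows. ∎
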